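# On the Best Rate of Convergence for a Density Known up to a Dyadic Shuffle

Claude

*Autonomous unpublished manuscript*

**Summary.** Shuffle a density $f$ on $[0,1]$ by exchanging the two halves of any collection of dyadic intervals. Let $R_n(f)$ be the minimax Kullback–Leibler risk, with $n$ observations, of a statistician who knows $f$ but not the shuffle. We show that for every $f$ and every $n$, the sum $R_0(f)+\dots+R_{n-1}(f)$ equals, within universal constants, an explicit functional $K_n(f)$ defined by histogram approximation. One estimate that is told nothing about $f$ has risk at most $(5K_n(f)+2)/n$.

Consequently, on every shuffle-invariant class of densities of finite entropy, this estimate attains each rate $a_n$ that any estimate attains, provided that $a_1+\dots+a_n=O(na_n)$. No logarithm is lost. The same holds in $L_2$ for densities bounded by 2 and bounded away from 0.

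In $L_1$, ignorance of $f$ has a price. For densities bounded by 2, a rate $n^{-\alpha}$ with $0<\alpha<1$ becomes $n^{-\alpha/(1+\alpha)}\log n$, and this exponent cannot be improved.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent random variables with density $f$ on $[0,1]$. An *estimate* is a sequence of Borel functions $f_n(x)=f_n(x,X_1,\dots,X_n)$, $n\ge0$. Its error will be measured by $\int|f_n-f|^p$, $p\ge 1$, or by
$$D(f,f_n)=\int f\log(f/f_n).$$
In the latter case $f_n$ is required to be a density.

Devroye (1983) proved that for every estimate and every sequence $a_n\to0$, some density bounded by 2 has $L_p$ risk above $a_n$ infinitely often. Birgé (1986) obtained such a bound in $L_1$ for all large $n$. The usual way out is to fix a small class and to study its minimax rate. Under boundedness conditions, that rate is governed by metric entropy (Yang and Barron, 1999; Shrotriya and Neykov, 2022).

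This leaves two questions. How difficult is a *given* density? And can somebody who knows nothing about it do as well as its difficulty permits?

The first question needs an interpretation, since the estimate $f_n\equiv f$ makes no error. Devroye's proof suggests one. His hard densities all come from a single density by tossing coins and exchanging pairs of sets, and they remain hard when everything but the coin tosses is known. We apply this randomization to an arbitrary density.

Call the dyadic subintervals of $[0,1]$ *cells*, and let $v0,v1$ be the halves of the cell $v$. A cell of length $2^{-k}$ has *depth* $k$. Attach a bit to each cell. The corresponding *shuffle* $\gamma$ changes the $(k+1)$-st binary digit of $x$ if and only if the cell of depth $k$ containing $x$ has bit 1. The shuffles preserve Lebesgue measure and form a compact group, the automorphism group of the binary tree. Its Haar measure $d\gamma$ is given by independent fair bits.

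Write $f^\gamma=f\circ\gamma^{-1}$, and define
$$R_n(f)=\inf_{f_n}\sup_\gamma E\,D(f^\gamma,f_n),\qquad R_{n,p}(f)=\inf_{f_n}\sup_\gamma E\int|f_n-f^\gamma|^p,$$
where the sample is drawn from $f^\gamma$.

These are also the smallest risks *at $f$ itself* among *equivariant* estimates, that is, estimates satisfying
$$f_n(\gamma x,\gamma X_1,\dots,\gamma X_n)=f_n(x,X_1,\dots,X_n).$$
Regular dyadic histograms, levelwise Haar thresholding and symmetric Pólya trees are equivariant. Thus $R_n(f)$ is a lower bound for all of them, even when they are tuned with full knowledge of $f$.

We use the following notation.

- A *tree* $T$ is a finite, possibly empty, set of cells that contains the parent of each member other than $[0,1]$. Halving its members partitions $[0,1]$ into $|T|+1$ cells. The *tree histogram* $\bar f_T$ is obtained by averaging $f$ over each of these.
- $K_n(f)=\inf_T\{|T|+nD(f,\bar f_T)\}$.
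- $G$ is the class of densities on $[0,1]$ bounded by 2.
- A class is *invariant* if it contains all shuffles of its members.
- A positive sequence $a_n$ is *regular* if $a_1+\dots+a_n=O(na_n)$. Examples are $n^{-\alpha}\log^b(n+1)$ with $0<\alpha<1$, and all slowly varying sequences.

**Theorem 1.** *Let $f$ be any density on $[0,1]$.*

(i) *For all $n\ge1$,*
$$10^{-4}K_n(f)\le\sum_{t=0}^{n-1}R_t(f)\le K_n(f).$$

(ii) *There is an estimate $\hat f_n$, not depending on $f$, such that for all $n\ge1$,*
$$E\,D(f,\hat f_n)\le\frac{5K_n(f)+2}{n}\le\frac2n+\frac{5\cdot10^4}{n}\sum_{t=0}^{n-1}R_t(f).$$

(iii) *Assume that $\int f\log f<\infty$ and that $f$ is not a tree histogram. For any estimate $f_n$ and almost every $\gamma$,*
$$\liminf_{n}\ \sum_{t<n}E\,D(f^\gamma,f_t)\Big/\sum_{t<n}R_t(f)\ \ge1 .$$

**Theorem 2.** *Let $\mathcal E$ be an invariant class and let $a_n$ be regular.*

(i) *Assume that $\int f\log f<\infty$ on $\mathcal E$. If some estimate has $E\,D(f,f_n)=O(a_n)$ for each $f\in\mathcal E$, then so does $\hat f_n$. If the assumed bound is uniform over $\mathcal E$ and $\sup_{\mathcal E}\int f\log f<\infty$, the conclusion is uniform.*

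(ii) *Assume that $\mathcal E\subset G$ and that each member is bounded away from 0. If some estimate has $E\int(f_n-f)^2=O(a_n)$ for each $f\in\mathcal E$, then so does $\min(\hat f_n,2)$. If the assumed bound and the lower bound on the densities are uniform, the conclusion is uniform.*

**Theorem 3.** *There is one estimate $\tilde f_n$ for which* (i) *and* (ii) *below hold.*

(i) *Let $\mathcal E$ be convex and invariant, and let $0<\alpha<1/2$. If some estimate has $\sup_{\mathcal E}E\int|f_n-f|=O(n^{-\alpha})$, then so does $\tilde f_n$.*

(ii) *If $f\in G$ and $R_{n,1}(f)=O(n^{-\alpha})$, where $0<\alpha<1$, then*
$$E\int|\tilde f_n-f|=O\big(n^{-\alpha/(1+\alpha)}\log n\big).$$

(iii) *Conversely, let $0<\alpha<1$ and $\beta>\alpha/(1+\alpha)$. For any estimate $f_n$, there is a density $f$ with $1/2\le f\le3/2$ such that*
$$R_{n,1}(f)=O(n^{-\alpha}),\qquad \limsup_n n^\beta E\int|f_n-f|=\infty .$$

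*Remark 1.* (What is new). The quantity $K_n(f)/n$ is an index of resolvability in the sense of Barron and Cover (1991), and upper bounds in terms of such indices are well known. Our $\hat f_n$ is a standard progressive mixture (Yang, 2000; Catoni, 2004). Our $\tilde f_n$ is a penalized minimum distance estimate (Yatracos, 1985; Devroye and Lugosi, 2001).

The main contribution is the left inequality in Theorem 1(i), which turns the index into a lower bound at every density, without assumptions. Part (iii) is a converse of the type introduced by Rissanen (1984), and its proof uses the argument of Merhav and Feder (1995). The lower bounds in Theorem 3 use the method of Assouad (1983).

*Remark 2.* (Comparison with an oracle). Comparing an estimate with the best equivariant rule goes back to compound decision theory (Hannan and Robbins, 1955). For discrete distributions, Orlitsky and Suresh (2015) and Valiant and Valiant (2016) compete with an oracle that knows the distribution up to a permutation. Their bounds have factor one at the same sample size, and an additive term much larger than $1/n$. Ours has a large factor and an average over sample sizes, but its additive term is $2/n$ and it holds on a continuum. Wang and Gao (2026) study a related comparison for a location parameter.

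In Gaussian white noise, Donoho (1993) showed that thresholding is nearly minimax, up to logarithms, over solid orthosymmetric classes. For tree approximation over smoothness classes, see Donoho (1997) and Cohen, Dahmen, Daubechies and DeVore (2001).

Theorem 2 requires neither solidity nor convexity. Shuffles permute the Haar coefficients of each depth up to sign. Hence Haar–Besov bodies, conditions on the distribution of the values of $f$, and all their unions and intersections define invariant classes. The orbit of a single density is also one.

*Remark 3.* (The rate of one density). The sequence $R_n(f)$ is nonincreasing. Suppose that $K_n(f)$ has exact order $n^{1-\alpha}$, $0<\alpha<1$. Applying Theorem 1(i) at $n$ and at a large multiple of $n$ shows that $R_n(f)$ has exact order $n^{-\alpha}$.

In general the average over $t$ in Theorem 1(ii) cannot be dropped. We will see that for every estimate there is a density $f$, $1/2\le f\le 3/2$, with
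$$\limsup_n\frac{E\,D(f,f_n)}{R_n(f)+1/n}=\infty. \tag{1}$$

*Remark 4.* (Slow convergence). Let $\bar f_v$ be the average of $f$ over $v$. If $\mathcal V$ is a family of disjoint cells satisfying $\int_v(\sqrt f-\sqrt{\bar f_v})^2\le1/(4n)$, then for $f\in L_p$,
$$R_{n,p}(f)\ge2^{-p-3}\sum_{v\in\mathcal V}\int_v|f-\bar f_v|^p. \tag{2}$$
Every cell of probability at most $1/(8n)$ qualifies. Partition $[0,1]$ into countably many cells, and let $f$ equal 2 on the left half and 0 on the right half of each. This is Devroye's second family. The right side of (2) can then be made to tend to 0 as slowly as desired.

*Remark 5.* (Scope). Interlacing binary digits carries all the results over to $[0,1]^d$. Those for $D$ also pass to $\mathbb R^d$ by a fixed change of variables.

Shuffles destroy continuity, so invariant classes cannot express smoothness of order greater than one. No attempt is made to optimize constants.

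## 2. Proofs

We identify points with their binary expansions and begin with four elementary facts.

*Distances.* Put $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For any event $A$,
$$|P(A)-Q(A)|^2\le h^2(P,Q)\le D(P,Q),\qquad 2|P(A)-Q(A)|^2\le D(P,Q).$$
The last inequality is Pinsker's. If $h^2(f,g)\le1/n$, then
$$\int\min(f^{\otimes n},g^{\otimes n})\ge\tfrac12\big(1-\tfrac1{2n}\big)^{2n}\ge\tfrac18. \tag{3}$$
In that case every test between $f$ and $g$ based on $n$ observations has average error probability at least $1/16$.

*Normalization.* For a positive integrable function $u$, the inequality $\log z\le z-1$ gives
$$D\Big(f,\,u\big/\!\int u\Big)\le\int\big(f\log(f/u)-f+u\big). \tag{4}$$

*Splitting ratios.* Let $p_v=\int_vf$ and $\theta_v=(p_{v0}-p_{v1})/p_v$, with $\theta_v=0$ when $p_v=0$. Put
$$e_v=\tfrac12p_v\big[(1+\theta_v)\log(1+\theta_v)+(1-\theta_v)\log(1-\theta_v)\big].$$
Then $0\le e_v\le p_v\theta_v^2$. By the chain rule for $D$ along the dyadic partitions,
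$$D_v:=\int_vf\log(f/\bar f_v)=\sum_{u\subseteq v}e_u,\qquad D(f,\bar f_T)=\sum_{v\notin T}e_v. \tag{5}$$
We write $r_v=1_{v0}-1_{v1}$.

*Equivariance.* An equivariant estimate has the same risk at all $f^\gamma$. Given any estimate, which we may take nonnegative, the average
$$\int f_n(\gamma x,\gamma X_1,\dots,\gamma X_n)\,d\gamma$$
is equivariant. By Jensen's inequality, its risk at $f$ is at most the mean risk of $f_n$ over the $f^\gamma$. This proves the description of $R_n$ and $R_{n,p}$ given in the introduction. In particular, $R_0(f)=\int f\log f$.

### Proof of Theorem 1(i)

If $\int f\log f=\infty$, then $R_0(f)$ and $K_n(f)$ are both infinite. Assume from now on that the integral is finite. Define
$$m_n=\int(f^\gamma)^{\otimes n}d\gamma,\qquad I_n=D(f^{\otimes n},m_n).$$
By invariance, $D((f^\gamma)^{\otimes n},m_n)=I_n$ for every $\gamma$. Thus $I_n$ is the mutual information between a random shuffle $\gamma$ and $n$ observations from $f^\gamma$.

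The predictive density $m_{t+1}/m_t$ is Bayes for $d\gamma$ and equivariant, hence minimax on the orbit. Therefore
$$I_n=\sum_{t<n}R_t(f).$$
Since $R_t(f)$ is nonincreasing, $I_n$ is concave in $n$.

Fix a tree $T$. The bits of $\gamma$ on $T$ have entropy $|T|\log2$, and they determine $(\bar f_T)^\gamma$. Given these bits, the mutual information is at most
$$nD(f^\gamma,(\bar f_T)^\gamma)=nD(f,\bar f_T).$$
Hence $I_n\le K_n(f)$.

For the lower bound, fix $n$ and put
$$w_v=np_v\theta_v^2,\qquad S_v=\sum_{u\subseteq v}\min(w_u,1),\qquad S=S_{[0,1]}.$$
We first show that a cell contributes to $I_n$ whenever its halves can be told apart by a shuffle-invariant statistic. We then count such cells.

*Step 1. Decomposition of the information.* Consider a Poisson process of intensity $nf$. Let $P_v$ be the law of its restriction to $v$, rescaled to $[0,1]$. Let $M_v$ be the law obtained from $P_v$ by applying an independent random shuffle. The two laws agree on shuffle-invariant events. With $h_v=h(M_{v0},M_{v1})$, we claim that
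$$\sum_vh_v^2\le12\,I_n. \tag{6}$$

Regard a configuration in $v$ as a pair of configurations, one for each half. A random shuffle consists of independent random shuffles of the halves, followed by a fair exchange. Thus
$$P_v=P_{v0}\otimes P_{v1},\qquad M_v=\tfrac12(Q+Q'),$$
where $Q=M_{v0}\otimes M_{v1}$ and $Q'=M_{v1}\otimes M_{v0}$.

Both $Q$ and $M_v$ are invariant under shuffles inside the two halves, so $dQ/dM_v$ has a version with that invariance. Since $Q$ is the average of $P_v$ over these shuffles, $\log(dQ/dM_v)$ has the same mean under $P_v$ as under $Q$. It follows that
$$D(P_v,M_v)=D(P_{v0},M_{v0})+D(P_{v1},M_{v1})+D(Q,M_v). \tag{7}$$

For $a,b\ge0$ we have $|\sqrt a-\sqrt{(a+b)/2}|\ge|\sqrt a-\sqrt b|/(2+\sqrt2)$. Using this, and then passing to first marginals, we get
$$D(Q,M_v)\ge h^2(Q,M_v)\ge\tfrac1{12}h^2(Q,Q')\ge\tfrac1{12}h_v^2.$$

Iterate (7) to any finite depth and discard the remaining nonnegative terms. This gives $\sum_v h_v^2\le12D(P_{[0,1]},M_{[0,1]})$. The last divergence is $E I_N$, where $N$ is Poisson with mean $n$. By concavity it is at most $I_n$, and (6) follows.

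*Step 2. Counting points.* The number of points is an invariant statistic. Since $(\sqrt{np_{v0}}-\sqrt{np_{v1}})^2\ge w_v/2$, the formula for the Hellinger distance between Poisson laws gives
$$h_v^2\ge2(1-e^{-w_v/4})\ge\tfrac25\min(w_v,1).$$
By (6),
$$S\le30\,I_n. \tag{8}$$

This does not yet bound $K_n(f)$, because a tree that contains a cell must also contain all its ancestors. The next two steps account for them.

Call $v$ *heavy* if $w_v\ge144$. There are at most $S$ heavy cells. Put $w'_v=w_v$ for heavy $v$, and $w'_v=0$ otherwise. Define
$$\Phi_v=\max_T\sum_{u\in T}(w'_u-12),$$
where $T$ ranges over the trees rooted at $v$, including the empty one.

*Step 3. Detecting a subtree.* We claim that if the halves $x,y$ of $v$ satisfy $\Phi_x>0$ and $S_y<1/8$, then
$$h_v^2\ge0.24. \tag{9}$$

Choose a tree $T$ rooted at $x$ that attains $\Phi_x$. Let $U$ be its set of heavy cells, and let $W=\sum_{u\in U}w_u$. Then $W>12|T|$ and $W\ge144$. The function
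$$g=\prod_{u\in U}(1+\tfrac12\theta_ur_u)$$
has average 1 over $x$, as one sees by integrating out the deepest factors first. Rescale $g$ to $[0,1]$. For a finite configuration $\omega$, put
$$\Lambda(\omega)=\prod_{z\in\omega}g(z),\qquad\bar\Lambda(\omega)=\int\Lambda(\gamma\omega)\,d\gamma .$$
The event $A=\{\bar\Lambda\ge e^9\}$ is invariant.

Under any homogeneous Poisson process, $\bar\Lambda$ has mean 1, so $A$ has probability at most $e^{-9}$. The divergence of $P_y$ from the homogeneous process of the same total mass is $nD_y$. Since $S_y<1/8$, all $w_u$ with $u\subseteq y$ are less than 1, and (5) gives $nD_y\le S_y<1/8$. By Pinsker's inequality,
$$P_y(A)\le\tfrac14+e^{-9}.$$

Now work under $P_x$, and let $N_u$ be the number of points in $u$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\log\Lambda\ge\sum_{u\in U}Y_u,\qquad Y_u=\tfrac12\theta_u(N_{u0}-N_{u1})-\tfrac14\theta_u^2N_u.$$
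Here $EY_u=w_u/4$ and $\operatorname{Var}Y_u\le9w_u/16$. Because $u$ is heavy, the standard deviation of $Y_u$ is at most $w_u/16$. By Minkowski's inequality, that of $\sum Y_u$ is at most $W/16$. Chebyshev's inequality now gives $\log\Lambda\ge W/8$ with probability at least $3/4$.

With probability $2^{-|T|}$, a random shuffle has all its bits on $T$ equal to zero. Such a shuffle leaves $g$ unchanged, so $\bar\Lambda\ge2^{-|T|}\Lambda$. On the event just described,
$$\log\bar\Lambda\ge\frac W8-\frac W{12}\log2\ge\frac W{16}\ge9.$$
Thus $P_x(A)\ge3/4$, and $h_v^2\ge(1/2-e^{-9})^2\ge0.24$. This proves (9).

*Step 4. Construction of a tree.* Only finitely many $\Phi_v$ are nonzero, and
$$\Phi_v=(w'_v+\Phi_{v0}+\Phi_{v1}-12)_+.$$
Summing $w'_v+\Phi_{v0}+\Phi_{v1}-\Phi_v$ over all cells yields
$$\min_T\Big(12|T|+\sum_{v\notin T}w'_v\Big)=\sum_vw'_v-\Phi_{[0,1]}=\sum_v\min(12,\,w'_v+\Phi_{v0}+\Phi_{v1}). \tag{10}$$

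A cell $v$ that contributes to the last sum is of one of three kinds.

(a) It is heavy. There are at most $S$ such cells.

(b) One half $x$ has $\Phi_x>0$, and the other half $y$ has $S_y\ge1/8$. Then $x$ contains a heavy cell, so $S_x\ge1$. Hence $v$ has two children in the tree $\{u:S_u\ge1/8\}$, which is finite because $S<\infty$. The terminal cells of that tree are disjoint, so there are at most $8S$ of them. There are therefore at most $8S$ cells with two children.

(c) One half $x$ has $\Phi_x>0$, and the other half $y$ has $S_y<1/8$. By (6) and (9), there are at most $50I_n$ such cells.

Finally, $w_v\le w'_v+144\min(w_v,1)$. Combining (5), (8) and (10),
$$K_n(f)\le12(9S+50I_n)+144S\le8160\,I_n.$$
This proves (i).

### Proof of Theorem 1(ii)

Let $m=\lfloor n/2\rfloor$. For each tree $T$, let $g_T$ be the density that spreads mass $(N_v+1)/(m+|T|+1)$ uniformly over each cell $v$ of its partition. Here $N_v$ counts the points among $X_1,\dots,X_m$ that fall in $v$. Since $E(N_v+1)^{-1}\le((m+1)p_v)^{-1}$, Jensen's inequality gives
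$$E\,D(f,g_T)\le D(f,\bar f_T)+\log\frac{m+|T|+1}{m+1}\le D(f,\bar f_T)+\frac{|T|}{m+1}.$$

Trees of a given size are counted by the Catalan numbers, so the weights $\pi_T=2^{-2|T|-1}$ sum to one. For $0\le k\le n-m$, let $q_k$ be the mixture of the $g_T$ with weights proportional to $\pi_T\prod_{i=1}^kg_T(X_{m+i})$. Let $\hat f_n$ be the average of $q_0,\dots,q_{n-m}$.

Conditionally on the first $m$ observations, the chain rule gives, for every $T$,
$$\sum_kE\,D(f,q_k)=D\Big(f^{\otimes(n-m+1)},\sum_{T'}\pi_{T'}g_{T'}^{\otimes(n-m+1)}\Big)\le\log\frac1{\pi_T}+(n-m+1)D(f,g_T).$$
Both $m+1$ and $n-m+1$ are at least $n/2$. By convexity,
$$E\,D(f,\hat f_n)\le D(f,\bar f_T)+\frac2n\big(|T|+(2|T|+1)\log2\big).$$
Minimizing over $T$ and applying (i) proves (ii).

### Proof of Theorem 1(iii)

Let $Q_n$ be the joint density whose successive conditional densities are $f_0,\dots,f_{n-1}$. Then
$$C_n(\gamma):=\sum_{t<n}E\,D(f^\gamma,f_t)=D((f^\gamma)^{\otimes n},Q_n).$$

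Suppose that $B=\{\gamma:C_n(\gamma)\le I_n-a\}$ has Haar measure $b>0$. Let $m_B$ be the average of $(f^\gamma)^{\otimes n}$ over $B$. Then $m_n\ge b\,m_B$. Moreover, $m_B$ minimizes the average over $B$ of $D((f^\gamma)^{\otimes n},\cdot)$. Hence
$$I_n\le\log\frac1b+\frac1b\int_BD((f^\gamma)^{\otimes n},m_B)\,d\gamma\le\log\frac1b+I_n-a,$$
so that $b\le e^{-a}$.

There are only finitely many trees of each size, and $f$ is not a tree histogram. Thus $K_n(f)\to\infty$, and $I_n\to\infty$ by (i). Let $n_j$ be the first $n$ with $I_n\ge j^2$. By the Borel–Cantelli lemma, almost every $\gamma$ satisfies $C_{n_j}(\gamma)\ge j^2-j$ for all large $j$. For $n_j\le n<n_{j+1}$ we then have
$$C_n(\gamma)/I_n\ge(j^2-j)/(j+1)^2.$$
This concludes the proof of Theorem 1. ∎

### Proof of Theorem 2

Regularity implies $1/n=O(a_n)$, which settles the case of a tree histogram. Let $f\in\mathcal E$ be any other member.

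For each $k$, modify the given estimate by putting $f_t=1$ for $t<k$. Choose $\gamma$ outside the countably many null sets that Theorem 1(iii) attaches to these estimates. Since $f^\gamma\in\mathcal E$ has finite entropy, one of the modified estimates has cumulative risk $O(na_n)$ at $f^\gamma$. Hence $I_n=O(na_n)$, and Theorem 1(ii) applies.

In the uniform case, $R_t(f)\le Ca_t$ for $t\ge t_0$ and $R_t(f)\le\int f\log f$ for $t<t_0$, with $C$ and $t_0$ independent of $f$. Theorem 1(ii) applies again. This proves (i).

For (ii), suppose that $c\le f\le2$ with $c>0$. The same bounds hold on the orbit of $f$. Let $u$ be $f_n$ truncated to $[c,2]$. By (4),
$$D\Big(f,\,u\big/\!\int u\Big)\le\int\frac{(f-u)^2}u\le\frac1c\int(f-f_n)^2.$$
In the other direction,
$$\int(\min(\hat f_n,2)-f)^2\le8h^2(f,\hat f_n)\le8D(f,\hat f_n).$$
Apply (i) to the orbit of $f$, or to $\mathcal E$ in the uniform case. ∎

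### Proof of (2)

Take an equivariant estimate and put $\rho_v=E\int_v|f_n-f|^p$ for $v\in\mathcal V$. If $\gamma$ acts only inside $v$, then $h^2(f,f^\gamma)\le1/n$ by the triangle inequality. The risk on $v$ under $f^\gamma$ is also $\rho_v$. By (3),
$$2\rho_v\ge\tfrac18\,2^{1-p}\int_v|f-f^\gamma|^p.$$
The average of $f^\gamma$ over these shuffles equals $\bar f_v$ on $v$. Average over $\gamma$, apply Jensen's inequality, and sum over $v$. ∎

### Proof of Theorem 3

*The estimate.* We construct $\tilde f_n$ so that, for all $f$ and $T$,
$$E\int|\tilde f_n-f|\le9\int|f-\bar f_T|+28\sqrt{(|T|+1)/n}. \tag{11}$$

Let $\mathcal A_k$ consist of all unions of cells from the partition of some tree of size at most $k$. Then $|\mathcal A_k|\le8^{k+1}$. Write
$$\|\nu\|_{(k)}=\max_{A\in\mathcal A_k}|\nu(A)|,\qquad\varepsilon_k=2\sqrt{(k+1)/n}.$$
With $\mu_n$ the empirical measure, put for any density $g$
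$$\Delta(g)=\sup_k\big(\|g-\mu_n\|_{(k)}-\varepsilon_k\big)_+.$$
Hoeffding's inequality and a union bound give $P(\Delta(f)>z)\le e^{-2nz^2}$. Hence $E\Delta(f)\le n^{-1/2}$.

Consider the countably many pairs $(T,g)$ in which $g$ is a density with constant rational values on the cells of the partition of $T$. Let $\tilde f_n$ come from the first pair that minimizes $\Delta(g)+\varepsilon_{|T|}$ to within $n^{-1/2}$. For any two pairs,
$$\int|g-g'|=2\|g-g'\|_{(|T|+|T'|)}\le4\big(\Delta(g)+\varepsilon_{|T|}+\Delta(g')+\varepsilon_{|T'|}\big).$$
Also $\Delta(g)\le\int|g-f|+\Delta(f)$. Therefore every pair $(T,g)$ satisfies
$$\int|\tilde f_n-f|\le9\int|g-f|+8\Delta(f)+8\varepsilon_{|T|}+4n^{-1/2}.$$
Taking expectations and letting $g\to\bar f_T$ gives (11).

*Part* (i). Replacing an estimate by 0 when $\int|f_n|>2$ does not increase its loss, and makes its risk $L_1$-continuous in $f$. We may therefore assume that $\mathcal E$ is closed.

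Let $f\in\mathcal E$, and let $\bar f_{(k)}$ be its histogram on the cells of depth $k$. Put
$$d_k=\int|\bar f_{(k+1)}-\bar f_{(k)}|=\sum_{v\text{ of depth }k}|p_{v0}-p_{v1}|\le1.$$
The density $\bar f_{(k+1)}$ is an average of shuffles of $f$, so it belongs to $\mathcal E$.

Prescribe a sign $b_v$ for each cell of depth $k$, and shuffle $\bar f_{(k+1)}$ as follows. The bits at depths less than $k$ are random. Each bit at depth $k$ is chosen to send the heavier half of its cell to the side prescribed at the image of that cell. Averaging over the random bits shows that
$$1+d_k\sum_vb_vr_v\in\mathcal E.$$

Changing one sign moves this density by $2d_k2^{-k}$ in $L_1$, and by at most $2d_k^22^{-k}$ in $h^2$. For $k\ge1$ and $d_k>0$, take $n=\lfloor2^{k-1}/d_k^2\rfloor$. Applying (3) to each sign shows that the minimax risk at sample size $n$ is at least $d_k/16$.

The hypothesis now gives $d_k\le C2^{-ks}$ uniformly over $\mathcal E$, where $s=\alpha/(1-2\alpha)$. Thus $\int|f-\bar f_{(k)}|\le C'2^{-ks}$. Taking $2^k$ of order $n^{1/(1+2s)}$ in (11) proves (i).

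*Part* (ii). Let $f\in G$ and $m\ge2$. Given an estimate $f_t$, truncate it to $[0,2]$, add $1/m$, and call the result $u$. The integrand in (4) is then at most $|f-u|\log(2m)$. Hence
$$R_t(f)\le\big(R_{t,1}(f)+1/m\big)\log(2m). \tag{12}$$
Under our hypothesis, this gives $I_m=O(m^{1-\alpha}\log m)$.

Let $T=\{v:mD_v>1/4\}$. Since $f\le2$, the quantity $D_v$ is at most the length of $v$. So $T$ is a finite tree of depth at most $\log_2(4m)$. Its terminal cells are disjoint, and each has $S_v\ge1/4$ at sample size $m$. By (8),
$$|T|=O(I_m\log m)=O(m^{1-\alpha}\log^2m).$$

Every cell of the partition of $T$ satisfies $\int_v(\sqrt f-\sqrt{\bar f_v})^2\le D_v\le1/(4m)$. Hence (2) gives
$$\int|f-\bar f_T|\le16R_{m,1}(f)=O(m^{-\alpha}).$$
Taking $m$ of order $n^{1/(1+\alpha)}$ in (11) proves (ii).

*Part* (iii). We give each of many blocks a small tag. A statistician who knows $f$ can read off the height of a block from its tag. Without that knowledge, the tag carries no information about the height.

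Choose $s>0$ with
$$\frac s{1+s}>\alpha,\qquad\frac s{1+2s}<\beta.$$
For $j\ge1$, set
$$k=k_j=4^j,\qquad\ell=\ell_j=\lceil sk\rceil,\qquad\delta_j=2^{-\ell}/200,\qquad\eta_j=2^{-k-\ell}/k^2.$$
Split the cell $[1/k,2/k)$ into $2^k$ equal *blocks* $B_{j,1},\dots,B_{j,2^k}$. In each block choose a subcell of relative length $2^{-\ell}$, its *tag*. Split the tag into $k$ pieces of length $\eta_j$.

A *pattern* assigns values from $\{\pm1/32,\dots,\pm8/32\}$ to the $k$ pieces, the second half of the list being the negative of the first. There are $4^k$ patterns. Shuffles act on them through a group of order $2^{k-1}$. We can therefore give the $2^k$ tags pairwise inequivalent patterns.

Let $\tau_j$ equal these patterns on the tags and vanish elsewhere. For signs $b=(b_{j,i})$, define
$$f_b=1+\sum_{j\ge1}\Big(\tau_j+\delta_j\sum_{i=1}^{2^{k_j-1}}b_{j,i}\big(1_{B_{j,2i-1}}-1_{B_{j,2i}}\big)\Big).$$
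This is a density with values in $[1/2,3/2]$. Let $f_{b,j}$ be the same sum stopped at $j$, and put $\sigma_j=\tau_1+\dots+\tau_j$.

We first bound $R_{n,1}(f_b)$. The tags of the first $j$ stages are the maximal cells on which $\sigma_j$ is nowhere zero. They are distinguished by their lengths and patterns. A shuffle that fixes $\sigma_j$ therefore maps each of these tags, and hence each of their blocks, onto itself. Thus, when $b$ is known, $\sigma_j^\gamma$ determines $f_{b,j}^\gamma$.

For large $n$, let $j$ be the largest index with $\eta_j\ge C\log n/n$, where $C$ is a large constant. Each later tag lies inside a cell of length $\eta_j$, and its pattern integrates to zero. So on every cell of length $\eta_j$, the average of $f_b^\gamma$ is within $1/200$ of $1+\sigma_j^\gamma$.

By Chernoff's inequality, the empirical histogram on these cells is everywhere within $1/200$ of its mean, except with probability $O(1/n)$. Rounding it to multiples of $1/32$ then recovers $\sigma_j^\gamma$, and hence $f_{b,j}^\gamma$. If the rounded function matches no shuffle, we use the estimate 1. It follows that
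$$R_{n,1}(f_b)\le\int|f_b-f_{b,j}|+O(1/n)\le2^{-\ell_{j+1}}+O(1/n). \tag{13}$$
Since $2^{-\ell_{j+1}}=\eta_{j+1}^{s/(1+s)+o(1)}$ and $\eta_{j+1}<C\log n/n$, this is $O(n^{-\alpha})$ for every $b$.

Now fix any estimate, take the signs independent and uniform, and put $n_j=2^{k_j+2\ell_j}$. Changing $b_{j,i}$ moves $f_b$ by at most $4\delta_j^22^{-k_j}/k_j\le1/n_j$ in $h^2$.

Guess $b_{j,i}$ by choosing the value that brings $f_b$ closest to $f_{n_j}$ in $L_1$ on the corresponding pair of blocks. Let $Z_j(b)\in[0,1]$ be the expected fraction of wrong guesses. The triangle inequality gives
$$E\int|f_{n_j}-f_b|\ge\frac{\delta_j}{k_j}Z_j(b).$$
By (3), the mean of $Z_j(b)$ over $b$ is at least $1/16$. By Fatou's lemma, as in Devroye (1983), some $b$ has $\limsup_jZ_j(b)\ge1/16$. Since $\delta_j/k_j=n_j^{-s/(1+2s)+o(1)}$, this proves (iii). ∎

### Proof of (1)

Use the last construction with any $s>0$, and with $b$ chosen as above for the given estimate. By Pinsker's inequality there is a constant $c>0$ such that, for infinitely many $j$,
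$$E\,D(f_b,f_{n_j})\ge c\,2^{-2sk_j}/k_j^2.$$
On the other hand, $n_j\eta_j/\log n_j\to\infty$, so the index used in (13) at sample size $n_j$ is eventually at least $j$. By (12) and (13),
$$R_{n_j}(f_b)+1/n_j=O\big(k_j(2^{-4sk_j}+2^{-(1+2s)k_j})\big).$$
The ratio of the first bound to the second tends to infinity. ∎
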